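\documentclass[11pt,a4paper]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\PoS}{\mathrm{PoS}}
\newcommand{\hw}{\hat{w}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}{Example}[section]

\begin{document}

\title{The Exact Price of Anarchy of Interval Scheduling Games\\ with Color-Based Concurrent Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the interval scheduling game of Ravindran Vijayalakshmi, Schr\"oder and Tamir. Each of $c$ players owns the jobs of one color and positions them in time. A machine then covers a maximum-weight set of jobs in which different colors do not overlap, breaking ties lexicographically by a fixed numbering of the jobs. Lengths and weights are positive. The worst-case price of anarchy of pure Nash equilibria was known to lie between $c/2$ and $c$.

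We determine it for every $c$: it equals $(c+1)/2$ if $c$ is odd, and $c^2/(2c-2)$ if $c$ is even. We also answer two open questions about games with one job per color. When weights equal lengths, the price of anarchy of these games is exactly $5/2$, where the previous upper bound was $3$. For arbitrary weights, an exact equilibrium whose profit is at least $1-\epsilon$ times the optimum can be computed in time polynomial in the input size and $1/\epsilon$.
\vspace{0.2cm}

{\bf keywords:} Interval scheduling, Price of anarchy, Equilibrium computation.
\end{abstract}

\section{Introduction}
An antenna that points its beam in one direction can serve many users in that direction at once, while users in other directions must wait. If users choose the times of their requests, then a scheduler that is optimal for the submitted requests may still achieve little, because the requests collide. Ravindran Vijayalakshmi, Schr\"oder and Tamir~\cite{RST} model this situation as a game. Requests are jobs and directions are colors. Every player positions the jobs of one color, and a machine responds by serving as much weight as it can.

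A central question is how much weight is lost in equilibrium. When each of the $c$ players has a single job, it is shown in~\cite{RST} that the price of anarchy is $(c-1)/2$ for $c\ge5$. When players may have several jobs, the upper bound given there is $c$, which is what the machine guarantees by serving one color all the time. The lower bound is $c/2$. The general case is harder because a move that raises the profit of the machine need not help the player who makes it. The machine may respond by dropping other jobs of that player.

We address three problems left by that work. The first and main one is to close the gap between $c/2$ and $c$. The second is to find the price of anarchy of single-job games in which weights equal lengths. The third is to compute a nearly optimal equilibrium of a single-job game efficiently.

\section{Model}
We follow the notation of~\cite{RST}. A game has a horizon $[0,T)$, a set $\C$ of $c$ colors, and a set of jobs $\J=\{1,\ldots,n\}$. Job $j$ has a color, a length $0<p_j\le T$ and a weight $w_j>0$. For a set $S$ of jobs we write $p(S)$ and $w(S)$ for its total length and weight. Player $i\in\C$ owns the set $J_i$ of jobs of color $i$, and chooses for every $j\in J_i$ an interval $[s_j,f_j)\subseteq[0,T)$ of length $p_j$. Once a profile of such choices is fixed, we identify jobs with their intervals.

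A set of jobs is \emph{feasible} in a profile $\sigma$ if any two of its jobs that have different colors are disjoint. The machine \emph{covers} a feasible set $A(\sigma)$ of maximum weight. As in~\cite{RST}, ties are broken lexicographically. We take the numbering of the jobs to be fixed, so of two maximum-weight sets the machine prefers the one that contains the smallest index in their symmetric difference.\footnote{Zero lengths and weights are also permitted in~\cite{RST}. A job of length zero is always covered, which can only lower the ratios studied here. A job of weight zero can matter only through the tie-breaking rule. We omit both kinds.}

The utility of player $i$ is $u_i(\sigma)=w(A(\sigma)\cap J_i)$, and the profit of $\sigma$ is $\val(\sigma)=w(A(\sigma))$. A profile is a (pure) \emph{Nash equilibrium} (NE) if no player can raise its utility by repositioning its own jobs. Let $\OPT$ be the largest profit of any profile. For a game $G$ that has an NE, the \emph{price of anarchy} $\PoA(G)$ and the \emph{price of stability} $\PoS(G)$ are the largest and the smallest value of $\OPT/\val(\sigma)$ over its equilibria. For a class of games we take the supremum over the members that have an NE. We consider the following classes.
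\begin{enumerate}
\item $\G_c$: all games with $c$ colors.
\item $\G_{single}$: games with exactly one job of each color.
\item $\G_{prop}$: games with $w_j=p_j$ for every job $j$.
\end{enumerate}

One additional job is enough to exceed the single-job bound of $(c-1)/2$.

\begin{example}\label{ex:two}
Let $c\ge2$ and $T=2(c-1)$. Player $1$ has two jobs of length $c-1$ and weight $1+\epsilon$, and places one in each half of the horizon. Every other player has one job of length $1$ and weight $1$, and centers it at $T/2$. Wherever one of the unit jobs is moved, a feasible set that contains it has at most one more job, and so weighs at most $2+\epsilon$. The profile is therefore an NE of profit $2+2\epsilon$. All the jobs can be covered if player $1$ uses only the first half. Hence $\PoA(\G_c)\ge(c+1)/2$.
\end{example}

\subsection{Our Results}
Our main result, Theorems~\ref{thm:main} and~\ref{thm:tight}, is that for every $c\ge1$,
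\[
\PoA(\G_c)=\rho(c):=
\begin{cases}
\dfrac{c+1}{2} & \text{if $c$ is odd,}\\[2ex]
\dfrac{c^2}{2(c-1)} & \text{if $c$ is even.}
\end{cases}
\]
This improves the upper bound $c$ of~\cite[Theorem 6.6]{RST} for every $c\ge3$. It also extends the tight analysis of single-job games~\cite[Theorem 5.4]{RST} to any number of jobs per color. The proof shows that any $2k+1$ colors contribute to the optimum at most $k+1$ times the profit of any NE.

Together with a lower bound from~\cite{RST}, this determines $\PoS(\G_c)$ up to an additive $2/3$ for $c\ge3$ (Corollary~\ref{cor:pos}). The exact upper bound uses the lexicographic rule. For an arbitrary tie-breaking rule, Proposition~\ref{prop:ties} gives the upper bound $c/2+2$.

For $\G_{single}$ we answer two questions from the concluding section of~\cite{RST}. Theorem~\ref{thm:fptas} gives a fully polynomial-time approximation scheme for the optimal profit whose output is an exact NE. Theorem~\ref{thm:prop} shows that $\PoA(\G_{single}\cap\G_{prop})=5/2$, improving the upper bound $3$ of~\cite[Theorem 5.10]{RST}.

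\subsection{Related Literature}
For a fixed profile with one job per color, the machine solves the classical weighted interval scheduling problem; see the survey~\cite{KLPS}. The study of worst-case equilibria in scheduling goes back to~\cite{KP}. In the multistage interval scheduling games of~\cite{HHT} and the throughput scheduling games of~\cite{JU}, players own machines and select jobs. The latter games have price of anarchy $2$.

The closest work is~\cite{RST}. Besides the bounds quoted above, it shows that two-player games need not have an NE, that $\PoA(\G_2)=2$, and that games with unit lengths have price of anarchy below $3$. For single-job games it shows that some optimal profile is an NE, that finding an optimal profile is weakly NP-hard, and that some NE can be found in polynomial time. We reuse several of its ideas. Testing deviations to the two ends of the horizon comes from its single-job analysis. Our lower bound for $\G_c$ combines two of its devices, a blocking job of length $T$ and evenly spaced unit jobs. Other borrowed steps are identified where they occur.

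Our algorithm builds on the rounding scheme of Ibarra and Kim for the knapsack problem~\cite{IK}. Orlin, Punnen and Schulz~\cite{OPS} use rounding to find approximate local optima of general combinatorial problems. Here stability must hold exactly, and only the profit is approximated.

\section{Games with One Job per Color}\label{sec:single}
In this section a \emph{packing} is a set $S$ of jobs with $p(S)\le T$. Every feasible set is a packing, and $\OPT$ is the largest weight of a packing.

The algorithm of~\cite[Theorem 5.3]{RST} starts from a heaviest pair of jobs that fit together, and places the rejected jobs across the boundary between these two. Its output can be far from optimal. Suppose that $T=2(n-2)$, two jobs have length $n-2$ and weight $2$, and the rest have length and weight $1$. The algorithm obtains profit $4$, while $\OPT\ge n$. We keep its placement of the rejected jobs, but choose the pair together with the whole packing. The pair is counted with its true weights, and all other weights are rounded down.

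\begin{theorem}\label{thm:fptas}
Given a game $G\in\G_{single}$ with rational data and a rational $\epsilon\in(0,1)$, an NE $\sigma$ with $\val(\sigma)\ge(1-\epsilon)\OPT$ can be computed with $O(n^5/\epsilon)$ arithmetic operations on numbers of polynomial size.
\end{theorem}
\begin{proof}
Scale the weights to integers, and let $\hw_j=w_j+\epsilon2^{-j-1}$. Distinct sets have distinct $\hw$-weights, and in every profile the machine covers the feasible set of largest $\hw$-weight. Let
\[
\Delta=\frac{\epsilon\max_jw_j}{2n},\qquad r_j=\Delta\lfloor\hw_j/\Delta\rfloor,
\]
and let $\pi(j)$ be the position of $j$ when the jobs are sorted by increasing $\hw_j$. For a packing $S$ define
\[
\Phi(S)=\max_{D\subseteq S,\ |D|\le2}\bigl(\hw(D)+r(S\setminus D)\bigr),
\qquad
\Psi(S)=\sum_{j\in S}2^{\pi(j)}.
\]
Since $r_j\le\hw_j$, the maximum is attained by a set $D$ of size $\min\{2,|S|\}$.

\begin{algorithm}[H]
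\caption{A nearly optimal NE of a game in $\G_{single}$}
\begin{algorithmic}[1]
\STATE Among the packings that maximize $\Phi$, find the packing $S$ that maximizes $\Psi$.
\STATE Choose $D\subseteq S$ of size $\min\{2,|S|\}$ that attains $\Phi(S)$.
\IF{$|S|=1$}
\STATE Start every job at time $0$.
\ELSE
\STATE Let $D=\{g,h\}$. Place the jobs of $S$ consecutively from time $0$, beginning with $g$ and then $h$.
\STATE Start every job $j\notin S$ at time $p_g(T-p_j)/T$.
\ENDIF
\end{algorithmic}
\end{algorithm}

We first implement line 1. Enumerate the $O(n^2)$ packings $D$ of size one or two. For each of them, list the other jobs by increasing $\hw_j$. Use the standard knapsack recursion to compute, for all $t$ and $z$, the least total length of a subset of the first $t$ jobs whose rounded weight is exactly $z\Delta$. As $r_j/\Delta\le4n/\epsilon$, the table has $O(n^3/\epsilon)$ entries. Find the largest $z$ attainable within length $T-p(D)$. Then backtrack from the heaviest job to the lightest, taking a job whenever the table shows that the target $z$ can still be met with it. This maximizes $\Psi$ among the best extensions of $D$. Comparing the candidates first by $\hw(D)+z\Delta$ and then by $\Psi$ yields $S$ in the stated time.

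Next we prove stability. In line 7, every job outside $S$ contains the point $p_g$ in its interior. Hence, in both branches, the jobs outside $S$ intersect each other and every job of $D$. Let $\tau$ be the output profile, or a profile obtained from it by moving one job outside $S$. We show that $A(\tau)=S$. This implies that the output is an NE of profit $w(S)$.

Suppose that $B=A(\tau)\ne S$, and let $E=B\setminus S$ and $F=S\setminus B$. Since $S$ is feasible in $\tau$, we have $\hw(E)>\hw(F)$. The set $E$ contains at most one unmoved job, so $1\le|E|\le2$. If it does contain an unmoved job, and in particular if $|E|=2$, then $D\subseteq F$.

{\bf Case 1: $D\cap F\neq\emptyset$.} The set $(D\setminus F)\cup E\subseteq B$ has at most two elements. Thus
\begin{align*}
\Phi(B)&\ge\hw(D\setminus F)+\hw(E)+r(S\setminus(D\cup F))\\
&>\hw(D\setminus F)+\hw(F)+r(S\setminus(D\cup F))\ \ge\ \Phi(S),
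\end{align*}
contrary to the choice of $S$.

{\bf Case 2: $D\cap F=\emptyset$.} Then $E=\{j\}$ for some job $j$. The number $r(F)$ is a multiple of $\Delta$ and is smaller than $\hw_j$, so $r_j\ge r(F)$. As $D\subseteq B$, we get $\Phi(B)\ge\Phi(S)$. Moreover, $j$ has larger $\hw$-weight than every job of $F$, so $\Psi(B)>\Psi(S)$. This again contradicts the choice of $S$.

Finally, if $O$ is an optimal packing, then
\[
w(S)+\frac\epsilon2\ \ge\ \hw(S)\ \ge\ \Phi(S)\ \ge\ r(O)\ \ge\ \OPT-n\Delta\ \ge\ \Bigl(1-\frac\epsilon2\Bigr)\OPT.
\]
Since $\OPT\ge1$, it follows that $w(S)\ge(1-\epsilon)\OPT$.
\end{proof}

\subsection{Weights Equal to Lengths}
The next proof refines the left-to-right sweep of~\cite[Theorem 5.10]{RST}. It combines the sweep with an observation from the proof of~\cite[Theorem 5.4]{RST}: if three jobs fit in the horizon, then wherever one of them is placed, the shorter of the other two fits beside it.

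\begin{theorem}\label{thm:prop}
$\PoA(\G_{single}\cap\G_{prop})=5/2$. The lower bound is approached with $n$ jobs for every fixed $n\ge6$.
\end{theorem}
\begin{proof}
Let $\sigma$ be an NE, $A=A(\sigma)$ and $V=w(A)$. Every job has weight at most $V$. Suppose that $j\notin A$, and that a feasible set $P\not\ni j$ avoids an interval $I\subseteq[0,T)$ of length $p_j$. Then
\begin{equation}\label{eq:single}
w_j+w(P)\le V,
\end{equation}
since otherwise moving $j$ to $I$ raises the profit, which forces the machine to cover $j$. In particular, the jobs of $A$ that meet $I$ weigh at least $w_j$ in total.

Let $O$ be an optimal packing and $Y=O\setminus A$. If $|Y|\le1$, then $\OPT\le2V$.

{\bf Case 1: $Y=\{x,y\}$.} If no job of $A$ meets both $[0,p_x)$ and $[T-p_y,T)$, then $w_x+w_y\le V$ and $\OPT\le2V$. Otherwise, let $g\in A$ meet both. Then
\[
w_g=p_g>T-p_x-p_y\ge w(O\cap A).
\]
Hence $g\notin O$, so $w_g+w(O\cap A)\le V$ and $w(O\cap A)<V/2$. It follows that $\OPT<5V/2$.

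{\bf Case 2: $|Y|\ge3$.} Let $x$ be a shortest job of $Y$, and let $y$ be another job of $Y$. Since $T\ge p_y+2p_x$, there is room for $x$ on one side of $y$. By~\eqref{eq:single}, $V\ge p_x+p_y\ge2p_x$.

Set $t_0=0$. As long as $t_k+p_x\le T$, let $N_k$ be the set of jobs of $A$ that meet $[t_k,t_k+p_x)$, so that $w(N_k)\ge p_x$. Let $t_{k+1}$ be the larger of $t_k+p_x$ and the last finish time in $N_k$. No job of $A$ contains any $t_k$ in its interior. Therefore the jobs of $N_k$ lie in $[t_k,t_{k+1})$, and the sets $N_k$ are disjoint. Also,
\[
t_{k+1}-t_k\le p_x+w(N_k)\le2w(N_k).
\]
When the process stops, less than $p_x$ of the horizon remains. Summing gives $\OPT\le T<2V+p_x\le5V/2$.

For the lower bound, let $0<\delta<1$ and $T=5+3\delta$. Take two long jobs of length $1+3\delta$ and $n-2$ jobs of length $1$. Place the long jobs so that the three gaps before, between and after them have length $1-\delta$. Center all the unit jobs at $T/2$, where they meet both long jobs. Wherever one unit job is moved, it meets a long job. A feasible set containing it therefore has at most one more job, and weighs at most $2+3\delta$. So the profile is an NE of profit $2+6\delta$. One long job and four unit jobs fill the horizon, so $\OPT=5+3\delta$. Now let $\delta\to0$.
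\end{proof}

\section{Games with Any Number of Jobs per Color}\label{sec:general}
In this section we prove the main result.

\begin{theorem}\label{thm:main}
Every NE $\sigma$ of a game $G\in\G_c$ satisfies $\OPT\le\rho(c)\cdot\val(\sigma)$.
\end{theorem}

The idea is to line up an odd number of colors, giving each an interval as long as its longest job in the optimum. Every color in an odd position considers moving into its interval. Every optimal job of a color in an even position is too short to obstruct both of its neighbors, so it can be counted in one of their deviations. This yields the bound at once if the deviating players have utility zero. Most of the work is needed for players who already have covered jobs and might lose them.

\subsection{Properties of Equilibria}
We begin by showing that a player can recover short jobs that a deviation would cost it.

\begin{claim}\label{cl:nest}
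Let $\tau$ be a profile and $g\in A(\tau)\cap J_i$. Let $Q\subseteq J_i\setminus A(\tau)$ consist of jobs of length at most $p_g$. If $\tau'$ is obtained by moving the jobs of $Q$ into the interval of $g$, then $A(\tau')=A(\tau)\cup Q$.
\end{claim}
\begin{proof}
The set $A(\tau)\cup Q$ is feasible in $\tau'$. If $P$ is feasible in $\tau'$, then $P\setminus Q$ is feasible in $\tau$. So $A(\tau)\cup Q$ has maximum weight in $\tau'$, and every other set of that weight has the form $P'\cup Q$, where $P'$ is disjoint from $Q$ and has maximum weight in $\tau$. The machine prefers $A(\tau)$ to $P'$, and adding $Q$ to both does not change their symmetric difference.
\end{proof}

\begin{claim}\label{cl:nonew}
Let $\sigma$ be an NE and $i$ a color. Every job of $J_i\setminus A(\sigma)$ is strictly longer than every job of $J_i\cap A(\sigma)$. Moreover, if $\tau$ differs from $\sigma$ only in the strategy of player $i$, then $A(\tau)\cap J_i\subseteq A(\sigma)$.
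\end{claim}
\begin{proof}
If the first statement fails, then Claim~\ref{cl:nest} gives player $i$ a beneficial deviation. For the second, suppose that $g\in(A(\tau)\cap J_i)\setminus A(\sigma)$. By the first statement, Claim~\ref{cl:nest} applies to $\tau$, $g$ and $Q=(A(\sigma)\cap J_i)\setminus A(\tau)$. The resulting profile $\tau'$ is a deviation of player $i$ from $\sigma$ with $u_i(\tau')\ge u_i(\sigma)+w_g$, a contradiction.
\end{proof}

Until the proof of Theorem~\ref{thm:main} is complete, we fix an NE $\sigma$, write $A=A(\sigma)$, and scale the weights so that $w(A)=1$. Positions and feasibility refer to $\sigma$ unless stated otherwise. Let $O$ be the covered set of an optimal profile, and let $\C^*$ be the set of colors that occur in $O$. For $i\in\C^*$ define
\[
O_i=O\cap J_i,\qquad \ell_i=\max_{j\in O_i}p_j,\qquad Y_i=O_i\setminus A,\qquad v_i=w(O_i),\qquad y_i=w(Y_i).
\]
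Covered jobs of different colors are disjoint in the optimal profile, so $\sum_{i\in\C^*}\ell_i\le T$. By Claim~\ref{cl:nest} and optimality, $O_i$ contains all jobs of $J_i$ of length at most $\ell_i$. With Claim~\ref{cl:nonew}, this gives
\begin{equation}\label{eq:prefix}
y_i>0\quad\Longrightarrow\quad A\cap J_i\subseteq O_i.
\end{equation}
An \emph{$i$-window} is an interval $[s,s+\ell_i)\subseteq[0,T)$.

\begin{claim}\label{cl:window}
Let $I$ be an $i$-window. Let $P$ be a feasible set such that $P\cap Y_i=\emptyset$ and no job of $P\setminus J_i$ meets $I$. Then $y_i+w(P)\le1$. In particular, the jobs of $A\setminus J_i$ that meet $I$ weigh at least $y_i$ in total.
\end{claim}
\begin{proof}
Move the jobs of $Y_i$ into $I$. The set $P\cup Y_i$ becomes feasible. By Claim~\ref{cl:nonew}, the machine covers none of the moved jobs. The set it covers is thus feasible in $\sigma$, and weighs at most $1$. For the last statement, let $P$ be $A$ without the jobs of $A\setminus J_i$ that meet $I$.
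\end{proof}

We would like to have this inequality with $v_i$ in place of $y_i$. Call an $i$-window $I$ \emph{good} if $v_i+w(P)\le1$ for every feasible set $P\subseteq\J\setminus J_i$ whose jobs avoid $I$. Otherwise call it \emph{bad}.

\begin{claim}\label{cl:bad}
Let $I=[s,t)$ be an $i$-window.
\begin{enumerate}
\item[(a)] If $I$ is bad, then each of $[0,t)$ and $[s,T)$ contains a feasible set of weight at least $y_i$.
\item[(b)] If $y_i>1/2$ and $\max\{s,T-t\}\ge\ell_i$, then $I$ is good.
\end{enumerate}
The sets in (a) can be chosen to have no job of color $i$.
\end{claim}
\begin{proof}
For (a), we may assume that $y_i>0$, and by symmetry it suffices to treat $[0,t)$. Let $P$ have maximum weight among the feasible subsets of $\J\setminus J_i$ that avoid $I$. Move all jobs of $O_i$ so that they finish at $t$, and let $B$ be the new covered set. Since $I$ is bad,
\[
w(B)\ge v_i+w(P)>1.
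\]
Thus $B$ is not feasible in $\sigma$, and so it contains a job of $O_i$. This job finishes at $t$. Hence $B\setminus J_i$, which is feasible in $\sigma$, splits into a set $B^-$ lying in $[0,t)$ and a set $B^+$ lying in $[t,T)$. The choice of $P$ gives $w(B^+)\le w(P)$. Claim~\ref{cl:nonew} and~\eqref{eq:prefix} give $w(B\cap J_i)\le v_i-y_i$. Therefore $w(B^-)\ge y_i$.

For (b), suppose that $I$ is bad and, by symmetry, that $T-t\ge\ell_i$. Claim~\ref{cl:window}, applied to $B^-$ and the window $[t,t+\ell_i)$, gives $2y_i\le1$, a contradiction.
\end{proof}

\subsection{Equilibrium Inefficiency}
We use induction on the number of colors, shrinking the available part of the horizon as colors are removed. For $0\le a\le b\le T$, let $M(a,b)$ be the set of jobs of $A$ that lie entirely in $[0,a)$ or entirely in $[b,T)$. For $K\subseteq\C^*$ define
\[
O_K=\bigcup_{i\in K}O_i,\qquad Z(K,a,b)=O_K\cup M(a,b).
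\]
The next claim makes the alternating count precise.

\begin{claim}\label{cl:alt}
Let $K\subseteq\C^*$ have $2k+1$ colors, renamed $1,\ldots,2k+1$ in any order. Suppose that no job of $M(a,b)\setminus O_K$ has a color in $K$. Let $I_1,\ldots,I_{2k+1}\subseteq[a,b)$ be disjoint and ordered from left to right, where $I_i$ is an $i$-window. Then there are feasible sets $P_i\subseteq\J\setminus J_i$, for odd $i$, such that $P_i$ avoids $I_i$ and
\[
w(Z(K,a,b))=\sum_{i\text{ odd}}\bigl(v_i+w(P_i)\bigr).
\]
In particular, if $I_i$ is good for every odd $i$, then $w(Z(K,a,b))\le k+1$.
\end{claim}
\begin{proof}
Let $i$ be even and $I_i=[s,t)$. A job of $O_i$ has length at most $t-s$, so it lies in $[0,t)$ or in $[s,T)$. Partition $O_i$ into a set $Q_i^-$ lying in $[0,t)$ and a set $Q_i^+$ lying in $[s,T)$. Partition $M(a,b)\setminus O_K$ into a set $Q_0^-$ lying in $[0,a)$ and a set $Q_{2k+2}^+$ lying in $[b,T)$.

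For odd $i$, let $P_i=Q_{i-1}^-\cup Q_{i+1}^+$. Its two parts are feasible, contain no job of color $i$, and lie on opposite sides of $I_i$. So $P_i$ has the required properties. The sets $O_i$ and $P_i$, for odd $i$, partition $Z(K,a,b)$.
\end{proof}

\begin{claim}\label{cl:key}
Let $0\le a\le b\le T$, and let $K\subseteq\C^*$ satisfy $|K|=2k+1$ and $\sum_{i\in K}\ell_i\le b-a$. Then $w(Z(K,a,b))\le k+1$.
\end{claim}
\begin{proof}
Write $Z=Z(K,a,b)$. For $i\in K$, let $L_i=[a,a+\ell_i)$ and $R_i=[b-\ell_i,b)$. We use induction on $k$. If $K=\{i\}$, then Claim~\ref{cl:window} with $I=L_i$ and $P=Z\cap A$ gives $w(Z)=y_i+w(P)\le1$. Now let $k\ge1$.

\medskip
{\bf Case 1: $y_i+y_j\le1$ for two distinct colors $i,j\in K$.} Let $K'=K\setminus\{i,j\}$.

Suppose first that some job $g\in A\setminus(J_i\cup J_j)$ meets both $L_i$ and $R_j$. Every job of $A$ with color $i$ or $j$ is disjoint from $g$, and so belongs to $M(a+\ell_i,b-\ell_j)$. Hence
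\[
Z\subseteq Y_i\cup Y_j\cup Z(K',a+\ell_i,b-\ell_j),
\]
and induction gives $w(Z)\le y_i+y_j+k\le k+1$. The same argument applies if such a job meets both $L_j$ and $R_i$.

Suppose now that neither happens. For $g\in A$, let $n_g$ count the windows among $L_i,R_i,L_j,R_j$ that meet $g$ and are indexed by a color other than that of $g$. Then $n_g\le2$. This is immediate if $g$ has color $i$ or $j$. Any other job of $A$ meets at most one of $L_i,R_j$ and at most one of $L_j,R_i$. Applying Claim~\ref{cl:window} to the four windows gives
\begin{equation}\label{eq:four}
2(y_i+y_j)\le\sum_{g\in A}n_gw_g.
\end{equation}
Let $\lambda=\ell_i+\ell_j$, and put
\[
Z_0=Z(K',a,b),\qquad Z_1=Z(K',a+\lambda,b),\qquad Z_2=Z(K',a,b-\lambda).
\]
We have $Z_0\subseteq Z_1\cap Z_2$, and by induction $w(Z_1),w(Z_2)\le k$. The set $Z$ is the disjoint union of $Z_0$, $Y_i$, $Y_j$ and
\[
X=\bigl((O_i\cup O_j)\cap A\bigr)\setminus M(a,b).
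\]
Consider $g\in X$, say of color $i$, so that $p_g\le\ell_i$. If $g$ meets $L_j$, then it lies in $[0,a+\lambda)$ and belongs to $Z_1$. If it meets $R_j$, then it belongs to $Z_2$. The same holds with $i$ and $j$ exchanged. Therefore
\begin{equation}\label{eq:margin}
2w(Z_0)+\sum_{g\in X}n_gw_g\le w(Z_1)+w(Z_2)\le2k.
\end{equation}
Combining~\eqref{eq:four} and~\eqref{eq:margin} with $n_g\le2$, we obtain
\[
2w(Z)\le2w(Z_0)+2w(X)+\sum_{g\in X}n_gw_g+2w(A\setminus X)\le2k+2.
\]

\medskip
In the remaining cases, $y_i+y_j>1$ for all distinct $i,j\in K$. Thus at most one color of $K$ has $y_i\le1/2$. Each $Y_i$ is feasible, so $y_i\le1$, and it follows that $y_i>0$ for all $i\in K$. By~\eqref{eq:prefix},
\begin{equation}\label{eq:inside}
\text{every job of $A$ whose color is in $K$ belongs to $O_K$.}
\end{equation}
In particular, the assumption on $M(a,b)$ in Claim~\ref{cl:alt} holds. Let $d\in K$ be a color with the largest $\ell_d$.

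\medskip
{\bf Case 2: $k\ge2$.} There are at least two even positions. Order $K$ so that $d$ is in an even position, as is the color with $y_i\le1/2$ if there is one. Lay out the windows consecutively from $a$. A color $i$ in an odd position has $y_i>1/2$, and the window of $d$, of length $\ell_d\ge\ell_i$, lies to one side of its window. Its window is good by Claim~\ref{cl:bad}(b), and Claim~\ref{cl:alt} gives $w(Z)\le k+1$.

\medskip
{\bf Case 3: $k=1$.} Write $K=\{q,r,d\}$ with $y_q\le y_r$. Then $y_r>1/2$, and both $L_r$ and $R_r$ are good by Claim~\ref{cl:bad}(b). If $L_q$ is good, apply Claim~\ref{cl:alt} to $L_q$, $R_r$ and a $d$-window between them. If $R_q$ is good, use $L_r$ and $R_q$ in the same way.

We may therefore assume that $L_q$ and $R_q$ are both bad. By Claim~\ref{cl:bad}(a), there are feasible sets $P^-$ in $[0,a+\ell_q)$ and $P^+$ in $[b-\ell_q,T)$, each of weight at least $y_q$. The interval between these two ranges has length
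\begin{equation}\label{eq:gap}
b-a-2\ell_q\ \ge\ \ell_r+\ell_d-\ell_q\ \ge\ \ell_r.
\end{equation}
So $P=P^-\cup P^+$ is feasible, and
\begin{equation}\label{eq:split}
w(P\setminus J_r)+w(P\setminus J_d)\ge w(P)\ge2y_q.
\end{equation}
Claim~\ref{cl:window}, with an $r$-window between the two ranges, gives
\begin{equation}\label{eq:r}
y_r+w(P\setminus J_r)\le1.
\end{equation}
If $\ell_q\le\ell_r$, then by~\eqref{eq:gap} a $d$-window fits there too, and $y_d+w(P\setminus J_d)\le1$. With~\eqref{eq:split} and~\eqref{eq:r}, this gives $(y_r+y_q)+(y_d+y_q)\le2$, although both terms exceed $1$. Hence $\ell_q>\ell_r$.

By Claim~\ref{cl:window}, each of $L_r$ and $R_r$ meets jobs of $A$ of total weight at least $y_r>1/2$. So some job $g\in A$ meets both, and
\[
p_g>b-a-2\ell_r\ge\ell_d+\ell_q-\ell_r>\ell_d.
\]
Thus $g\notin O_K$, and by~\eqref{eq:inside} its color is not in $K$. Every job of $A\cap O_K$ is disjoint from $g$, and so belongs to $U=M(a+\ell_r,b-\ell_r)$. Since also $M(a,b)\subseteq U$,
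\begin{equation}\label{eq:ZU}
w(Z)\le y_q+y_r+y_d+w(U).
\end{equation}
Let $U^-$ and $U^+$ be the parts of $U$ in $[0,a+\ell_r)$ and in $[b-\ell_r,T)$. We apply Claim~\ref{cl:window} three more times: with an $r$-window in $[a+\ell_r,b-\ell_r)$, with a $d$-window in $[a+\ell_q,b-\ell_r)$, and with a $d$-window in $[a+\ell_r,b-\ell_q)$. As $U\subseteq A$ is disjoint from $Y_r$ and $Y_d$, we get
\begin{align*}
y_r+w(U)&\le1,\\
y_d+w(P^-\setminus J_d)+w(U^+)&\le1,\\
y_d+w(U^-)+w(P^+\setminus J_d)&\le1.
\end{align*}
Adding these to~\eqref{eq:r} and using~\eqref{eq:split} yields $2\bigl(y_q+y_r+y_d+w(U)\bigr)\le4$. By~\eqref{eq:ZU}, $w(Z)\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Claim~\ref{cl:key} with $a=0$ and $b=T$, any $2k+1$ colors of $\C^*$ contribute at most $k+1$ to $\OPT$. Let $c^*=|\C^*|$. If $c^*$ is odd, then $\OPT\le(c^*+1)/2$. If $c^*$ is even, omit a color with the smallest $v_i$. This gives $(1-1/c^*)\OPT\le c^*/2$. In both cases $\OPT\le\rho(c^*)$.

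For every even $t\ge2$ we have $\rho(t-1)=t/2\le\rho(t)\le t/2+1=\rho(t+1)$. So $\rho$ is non-decreasing, and $\rho(c^*)\le\rho(c)$.
\end{proof}

Example~\ref{ex:two} matches this bound for odd $c\ge3$. The following construction matches it for both parities.

\begin{theorem}\label{thm:tight}
For every $c\ge1$, $\PoA(\G_c)\ge\rho(c)$. This holds for every tie-breaking rule.
\end{theorem}
\begin{proof}
The case $c=1$ is trivial. Let $c\ge2$, $m=\lceil c/2\rceil$, $T=c$ and $\epsilon>0$. Every player has $m$ jobs of length $1$ and weight $1$. Player $1$ also has a long job of length $T$ and weight $m-1+\epsilon$.

Choose $m$ disjoint unit intervals, called slots, so that the $m+1$ gaps before, between and after them all have length $(c-m)/(m+1)<1$. Every unit interval in $[0,T)$ meets a slot. Let each player put one unit job in each slot.

Fix a player $i\ge2$ and let it choose any strategy, possibly its present one. Consider a feasible set that contains a job $g$ of color $i$. It does not contain the long job. It has at most $m$ jobs of color $i$. It has at most one job of another color from each slot, and none from a slot that $g$ meets. Its weight is thus at most $2m-1$, while $J_1$ is feasible and weighs $2m-1+\epsilon$. Hence the machine covers exactly $J_1$, and the profile is an NE.

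If every player $i$ puts all its unit jobs in $[i-1,i)$, the profit is at least $cm$. Letting $\epsilon\to0$, we get $\PoA(\G_c)\ge cm/(2m-1)=\rho(c)$.
\end{proof}

For every $c\ge3$ and $\epsilon>0$, there is a game in $\G_c$ whose price of stability is at least $c/2-\epsilon$~\cite[Theorem 6.6]{RST}. Since the price of stability never exceeds the price of anarchy, we obtain the following.

\begin{corollary}\label{cor:pos}
For every $c\ge3$, $\ \frac c2\le\PoS(\G_c)\le\rho(c)\le\frac c2+\frac23$.
\end{corollary}

The lexicographic rule entered the upper bound only through Claim~\ref{cl:nest}. Without it, we lose at most an additive constant.

\begin{proposition}\label{prop:ties}
If the machine chooses among maximum-weight feasible sets by an arbitrary rule, then $\PoA(\G_c)\le c/2+2$.
\end{proposition}
\begin{proof}
Let $\sigma$ be an NE of profit $1$, and keep the notation above. Let $K\subseteq\C^*$ have $2k+1$ colors. Apply the decomposition of Claim~\ref{cl:alt}, which does not depend on the tie-breaking rule, with $a=0$ and $b=T$. Suppose that a player $i$ in an odd position moves $O_i$ into $I_i$. The new profit is at least $v_i+w(P_i)$. Player $i$ receives at most $u_i(\sigma)$ of it. The other players receive at most $1$ in total, since their covered jobs form a feasible set in $\sigma$. Summing $v_i+w(P_i)\le1+u_i(\sigma)$ over odd $i$ gives $w(O_K)\le k+2$.

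If $|\C^*|$ is odd, then $\OPT\le(c+3)/2$. Otherwise we omit one color, which contributes at most $1$, and get $\OPT\le c/2+2$.
\end{proof}

\section{Conclusion and Open Problems}
We determined the price of anarchy of interval scheduling games with lexicographic tie-breaking for every number of colors. For $c\ge5$, allowing several jobs per color raises it from $(c-1)/2$ by exactly $1$ when $c$ is odd, and by $1+\frac1{2(c-1)}$ when $c$ is even. For single-job games, we showed that nearly optimal exact equilibria can be computed efficiently, and that the price of anarchy is $5/2$ when weights equal lengths.

The exact price of stability for general $c$ remains open within the range of Corollary~\ref{cor:pos}. We also do not know whether the bound $\rho(c)$ holds under every tie-breaking rule. Finally, our proof uses the freedom to arrange the colors in any order along the horizon, so games with release times and due dates will need a different argument.

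\end{document}
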